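\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist{noitemsep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Testing uniqueness of a given optimal solution in interval linear programming: dimension formula, algorithm and NP-hard variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a given point is the unique optimal solution of some scenario of an interval linear program. More generally, we ask for the least dimension of an optimal set containing the point. For programs with inequality constraints, we prove a min--max formula for this dimension and find a scenario attaining it in deterministic polynomial time. Uniqueness is characterized by a Hall-type condition, and generic rigidity of graphs in the plane is a special case of the problem. With $k$ equality constraints, the uniqueness test is NP-complete and can be done in time $2^k$ times a polynomial. A slightly weaker property (optimal vertex) and a slightly stronger one (nondegenerate unique optimum) are both NP-complete already for $k=0$.
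\end{abstract}

\section{Introduction}

The subject of this paper is the following question:

``\emph{Given an interval linear program and a point, can the coefficients be chosen so that this point is the only optimal solution?}''

Rada, Hlad\'ik and Garajov\'a \cite{RHG} showed how to decide whether the point is optimal for some choice of the coefficients. Their test also accepts points that are optimal only in a tie with others. The difference matters when coefficients are set in order to induce a decision, or fitted in order to predict one. We have three aims:
\begin{itemize}
\item to characterize the points that can be made unique optima,
\item to compute how far a tie can be reduced when it cannot be removed,
\item to determine the complexity of the neighbouring notions of optimality.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:notation} states the problems, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:example} shows an obstacle to uniqueness that the known test does not see. Section~\ref{sec:aux} collects the tools.

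Our results are in Sections~\ref{sec:hard} and~\ref{sec:alg}. The first of them contains the hardness proofs. The second contains the main result, Theorem~\ref{thm:main}, which gives a formula and a polynomial algorithm for the least dimension of an optimal set through the given point. Theorem~\ref{thm:general} extends it from inequalities to programs with equations.

For programs with inequalities only, the complexity alternates as the required property gets stronger:
\begin{center}
\begin{tabular}{lll}
In some scenario, the point is & Complexity & \\ \hline
an optimal solution & polynomial & \cite{RHG}\\
an optimal vertex & NP-complete & Theorem~\ref{thm:neighbours}\\
the unique optimum & polynomial & Theorem~\ref{thm:main}\\
a nondegenerate unique optimum & NP-complete & Theorem~\ref{thm:neighbours}
\end{tabular}
\end{center}

\subsection{Notation, interval linear programs and uniqueness}\label{sec:notation}

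Bold letters denote interval matrices and vectors. Their entries vary independently in compact intervals, and an entry is \emph{crisp} if its interval is a single point. Rows of matrices are treated as vectors in $\R^n$, and $e$ is the all-ones vector.

The rank of a family of vectors is the dimension of its span. For subspaces $L_i$ and an index set $I$, we write $L_I=\sum_{i\in I}L_i$. Blocks of a partition are nonempty. Polytopes are bounded and are given by linear inequalities. In algorithmic statements, the input is rational and time is measured in the bit model.

\begin{definition}[Interval linear program]
An \emph{interval linear program} (ILP) with $n$ variables, $k$ equations and $\ell$ inequalities is the family of linear programs
\[
\min\ c\T x\quad\text{s.t.}\quad Ax=a,\quad Bx\ge b,
\]
indexed by the \emph{scenarios} $s=(A,a,B,b,c)\in\bm A\times\bm a\times\bm B\times\bm b\times\bm c$. The set of optimal solutions of the scenario $s$ is denoted by $X(s)$. A point is \emph{weakly feasible} (\emph{weakly optimal}) if it is feasible (optimal) in at least one scenario.
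\end{definition}

\begin{remark}
Nonnegative variables are included, since $x_j\ge0$ is a crisp inequality. The model is therefore the same as in \cite{RHG}. A crisp equation may be split into two inequalities. An interval equation may not, because the two copies would vary independently.
\end{remark}

\begin{definition}[Grades of optimality]
A point $x\in X(s)$ is
\begin{enumerate}[label=\alph*)]
\item an \emph{optimal vertex} if the normals of the constraints active at $x$ span $\R^n$,
\item the \emph{unique optimum} if $X(s)=\{x\}$,
\item a \emph{nondegenerate unique optimum} if $X(s)=\{x\}$ and exactly $n$ constraints are active at $x$.
\end{enumerate}
For a weakly optimal $x$, put
\[
d(x)=\min\{\dim X(s):\ s\text{ is a scenario with }x\in X(s)\}.
\]
\end{definition}

Clearly c) implies b), and b) implies a).

\paragraph{Our problems.}
\begin{enumerate}[label=(P\arabic*)]
\item Given an ILP and a point $x$, decide whether $x$ is the unique optimum of some scenario.
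\item Given an ILP and a point $x$, compute $d(x)$ and a scenario attaining it, or report that $x$ is not weakly optimal.
\end{enumerate}
Solving (P2) also solves (P1), whose answer is positive exactly when $d(x)=0$.

\subsection{Related work}\label{sec:related}

The closest work is \cite{RHG}. It proves that weak optimality of a given point is NP-hard to test, and decides it with $2^k$ linear systems. We take from it the device of multiplying each interval row by its dual variable. Other solution concepts for ILPs are treated in \cite{Hla12,Hla16}. Inverse problems with uncertain constraints were studied for a prescribed optimal value in \cite{CH} and for a prescribed solution in \cite{CK}. Uniqueness in a single linear program was characterized by Mangasarian \cite{Man}. We know of no earlier work on (P1) or (P2).

The largest rank of vectors chosen independently from given sets is the subject of Rado's theorem \cite{Rado} and of matroid intersection \cite{Edm}. Our vectors must in addition sum to zero. For this we use a theorem of Lov\'asz \cite{Lov} on Dilworth truncations, which was applied to rigidity in \cite{LY} and treated algorithmically in \cite{FT,RW}. The rank formula in Lemma~\ref{lem:zerosum} is a dual form of that theorem. A closely related computation gives the dimension of the Hadamard product of two linear spaces \cite{ADT,Bern}.

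Corollary~\ref{cor:hall} can be read as a statement on positive spanning sets \cite{Davis}. The colourful Steinitz theorem \cite{BQ} gives a sufficient condition for arbitrary sets to have positively spanning representatives. For convex sets we obtain a condition that is necessary and sufficient.

\subsection{An example of an unavoidable tie}\label{sec:example}

\begin{example}
Minimize $x_3$ subject to $x_3\ge0$ and $m$ independent copies of
\[
[-1,1]\,x_1+[-1,1]\,x_2+x_3\ge0 .
\]
The origin is optimal in all scenarios. The optimal set is cut out of the plane $x_3=0$ by $m$ homogeneous inequalities.

Let $m=2$. The origin is then a vertex in almost every scenario, and each other point fails to be optimal in some scenario. Nevertheless $d(0)=1$, because two half-planes always share at least a line. This value is attained only on a null set of scenarios, so random sampling would miss it.

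For $m=3$ we have $d(0)=0$. The test of \cite{RHG} may still return the scenario with all interval entries zero, whose optimal set is the whole plane.
\end{example}

It is thus not enough that each competing solution can be excluded by some constraint. A constraint is chosen only once, so there must also be sufficiently many of them.

\section{Auxiliary results -- strict complementarity and ranks}\label{sec:aux}

Weak feasibility of $x$ can be checked row by row, and we assume from now on that it holds. For each constraint, we collect the normals with which it can be active at $x$:
\[
P_i=\{p\in\bm A_i:\ p\T x\in\bm a_i\}\qquad\text{or}\qquad P_i=\{p\in\bm B_i:\ p\T x\in\bm b_i\}.
\]
The objective gets the index $0$ and the set $P_0=-\bm c$. Let $E_=$ be the index set of the equations. Let $E_\ge$ consist of $0$ and of the inequalities with $P_i\ne\emptyset$. Their disjoint union is denoted by $E$. Every $P_i$ with $i\in E$ is a nonempty polytope.

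A \emph{selection} is a tuple $p=(p_i)_{i\in E}$ with $p_i\in P_i$. It determines a scenario $s(p)$, in which $c=-p_0$ and the constraint $i\in E\setminus\{0\}$ has normal $p_i$ and right-hand side $p_i\T x$. The inequalities outside $E$ get any coefficients that $x$ satisfies.

\begin{definition}[Certificate]
A \emph{certificate} is a selection $p$ together with a vector $y\in\R^E$ such that
\[
\sum_{i\in E}y_ip_i=0,\qquad y_0>0,\qquad y_i\ge0\quad(i\in E_\ge).
\]
An index $i$ is \emph{binding} if $i\in E_=$ or $y_i\ne0$. The \emph{rank} of the certificate is the rank of the vectors $p_i$ with binding indices.
\end{definition}

\begin{lemma}[Dimension and rank]\label{lem:cert}
If $(p,y)$ is a certificate of rank $r$, then $x\in X(s(p))$ and $\dim X(s(p))\le n-r$. The point $x$ is weakly optimal if and only if a certificate exists, and then $n-d(x)$ is the largest rank of a certificate.
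\end{lemma}

\begin{proof}
If $x+h$ is feasible in $s(p)$, then $y_0c\T h=\sum_{i\ne0}y_ip_i\T h$, and all terms on the right are nonnegative. Hence $x$ is optimal. If $x+h$ is optimal too, all the terms vanish. As $h$ is also orthogonal to the normals of the equations, it is orthogonal to every binding $p_i$. This proves the first statement.

Conversely, let $x\in X(s)$. By strict complementarity \cite{GT}, there are $x^*\in X(s)$ and an optimal dual solution $y$ such that every inequality with $y_i=0$ is strict at $x^*$. Inequalities with $y_i>0$ are active at every optimal solution, so their normals lie in $P_i$. Take these normals, the normals of the equations and $p_0=-c$, put $y_0=1$, and complete the selection arbitrarily. This is a certificate, say of rank $r$. If $h$ is orthogonal to its binding vectors, then $x^*+\eps h\in X(s)$ for small $|\eps|$. Therefore $\dim X(s)\ge n-r$.
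\end{proof}

We shall need two known results on ranks. The formula below is due to Lov\'asz \cite{Lov}; a detailed proof is in \cite[Sections 5--7]{RW}. For the algorithm, see \cite{FT} or \cite[Theorem 1.6]{RW}.

\begin{lemma}[Generic hyperplane]\label{lem:lovasz}
Let $F_1,\dots,F_m$ be nonzero subspaces of $\R^g$. For all $w\in\R^g$ outside a proper algebraic subset,
\[
\dim\sum_{i=1}^m(F_i\cap w^\perp)=\min_\Pi\sum_{I\in\Pi}(\dim F_I-1),
\]
where $\Pi$ runs over the partitions of $\{1,\dots,m\}$. Given bases of the subspaces, the minimum can be computed in deterministic polynomial time.
\end{lemma}

\begin{lemma}[Independent choice]\label{lem:free}
Given a subspace $U$ and finitely many nonempty polytopes $Q_i$ in $\R^n$, one can find in polynomial time vectors $q_i\in Q_i$ of the largest possible rank modulo $U$.
\end{lemma}

\begin{proof}
Linear programming gives a basis $G_i\subseteq Q_i$ of $\spn Q_i$. Determinants are multilinear, so the largest rank is attained with $q_i\in G_i$. It remains to intersect a linear matroid with a partition matroid \cite{Edm}.
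\end{proof}

\section{NP-hardness proofs}\label{sec:hard}

We first show that, with equations, uniqueness is hard even when optimality is not in question. The construction is a strict and homogeneous variant of the usual hardness proofs for interval inequalities \cite[Chapter 2]{Fie}. The three NP-complete problems used in this section can be found in \cite{GJ}.

\begin{theorem}\label{thm:hard}
The problem (P1) is NP-hard, even if $x$ is optimal in every scenario.
\end{theorem}

\begin{proof}
The problem \textsc{Partition} asks, for a vector $\omega$ of $m$ positive integers, whether $\omega\T\tau=0$ for some $\tau\in\{-1,1\}^m$. Put $\eps=1/(2e\T\omega)$ and consider the following system in $z_0\in\R$ and $z\in\R^m$:
\begin{equation}\label{eq:partition}
[-1,1]z_j-z_0>0,\quad (1+\eps)z_0\pm z_j>0\quad(j=1,\dots,m),\qquad z_0\pm2\omega\T z>0 .
\end{equation}
A solution of any scenario has $z_0>0$, and we may scale it to $z_0=1$. Then $1<|z_j|<1+\eps$ and $|\omega\T z|<1/2$. The sign vector $\tau$ of $z$ satisfies $|\omega\T\tau|<1$, so $\omega\T\tau=0$. Conversely, such a $\tau$ gives the solution $z_0=1$, $z=(1+\eps/2)\tau$, with the interval entries set to $\tau_j$.

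Let $\bm A\T$ be the matrix of \eqref{eq:partition}, and consider the ILP with zero objective and constraints $\bm Ax=0$, $x\ge0$. The origin is always optimal. By Gordan's theorem, it is the only feasible point of a scenario if and only if that scenario of \eqref{eq:partition} is solvable.
\end{proof}

The two neighbours of uniqueness are hard without any equations.

\begin{theorem}\label{thm:neighbours}
For ILPs with $k=0$, it is NP-complete to decide whether a given $x$ is
\begin{enumerate}[label=\alph*)]
\item an optimal vertex of some scenario, even if all feasible sets are bounded,
\item a nondegenerate unique optimum of some scenario, even if only the right-hand side contains intervals.
\end{enumerate}
\end{theorem}

\begin{proof}
a) The problem \textsc{Set Cover} asks whether $r$ of the given sets $M_1,\dots,M_m\subseteq\{1,\dots,q\}$ cover $\{1,\dots,q\}$, where $r<m$. Take variables $u\in\R^q$, $v\in\R^{m-r}$ and the program
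\[
\min\ -e\T u\quad\text{s.t.}\quad g_i\T v-\sum_{j\in M_i}u_j\ge0\ \ (i=1,\dots,m),\quad 0\le u\le e,\quad -e\le v\le e,
\]
with $g_i\in[0,1]^{m-r}$. The origin is a vertex if and only if the vectors $g_i$ span $\R^{m-r}$.

The origin is optimal if and only if the sets $M_i$ with $g_i=0$ form a cover. Indeed, if they do, every feasible point has $u=0$. If they miss $j$, we can set $v=e$ and increase $u_j$ slightly.

So at an optimal vertex, at most $r$ of the $g_i$ vanish and their sets form a cover. Conversely, given a cover by $r$ sets, let their $g_i$ be zero and let the remaining $g_i$ be the unit vectors.

For membership in NP, note that $x$ is an optimal vertex of some scenario exactly when some certificate $(p,y)$ has vectors $p_i$, $i\ne0$, spanning $\R^n$. We show that one of polynomial size exists. Fix the support $J$ of $y$ and scale $y$ so that $y_i\ge1$ on $J$. Put $w_i=y_ip_i$ for $i\in J$ and $w_i=p_i$ otherwise. The conditions
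\[
\textstyle\sum_{i\in J}w_i=0,\qquad w_i\in y_iP_i,\ y_i\ge1\ \ (i\in J),\qquad w_i\in P_i\ \ (i\notin J)
\]
define a rational polyhedron on which some $n\times n$ minor of $(w_i)_{i\neq 0}$ is not identically zero. The polyhedron contains a simplex of the same dimension with vertices of polynomial size. The minor has degree $n$, so it is nonzero at some point of this simplex whose barycentric coordinates are multiples of $1/n$.

b) We reduce from the existence of a Hamiltonian path from $n$ to $0$ in a digraph on $\{0,\dots,n\}$. (See \cite{CKM} for hardness results on degeneracy in a single linear program.) With the convention $x_0=0$, minimize $x_n$ subject to
\[
x_u-x_v\ge[-1,0]\qquad\text{for every arc }(u,v).
\]
The origin is always feasible, and any set $R$ of arcs can be made its active set. It is the unique optimum if and only if every function $h$ on the vertices with $h_u\ge h_v$ for all $(u,v)\in R\cup\{(0,n)\}$ is constant. This means that $R\cup\{(0,n)\}$ is strongly connected on all $n+1$ vertices. For $|R|=n$, this happens exactly when $R$ is a Hamiltonian path from $n$ to $0$.

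For membership in NP, guess the $n$ active constraints and check that all the others can be made strict at $x$. Then solve (P1) for the guessed constraints alone, using Theorem~\ref{thm:main}.
\end{proof}

\section{Algorithm for (P2)}\label{sec:alg}

By Lemma~\ref{lem:cert}, we have to find a certificate of the largest rank. We do this for $k=0$ first, and then reduce the general problem to that case.

\subsection{The case of inequality constraints}

The substitution $w_i=y_ip_i$ of \cite{RHG} makes the conditions on a certificate linear. Indeed, for a nonempty polytope $Q=\{q:Gq\le g\}$ and a number $y\ge0$, the relation $w\in yQ$ is equivalent to $Gw\le yg$. We are left with maximizing the rank of a matrix over a polyhedron.

A deterministic polynomial algorithm for this task in general would imply circuit lower bounds \cite{KI}. Our instances are special, because the vectors $w_i$ are linked only by the equation $\sum w_i=0$. We first let them range over subspaces, and then restore the sign conditions.

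\begin{lemma}[Vectors with zero sum]\label{lem:zerosum}
Let $L_i$, $i\in S$, be finitely many subspaces of $\R^n$, and let $\zeta$ be the largest rank of a tuple in
\[
W=\Big\{(w_i)_{i\in S}:\ w_i\in L_i,\ \sum_{i\in S}w_i=0\Big\}.
\]
Put $\delta(I)=\dim L_S-\dim L_{S\setminus I}$. Then
\begin{equation}\label{eq:zeta}
\zeta=\dim L_S-\max_\Pi\sum_{I\in\Pi}\big(\delta(I)-|I|+1\big),
\end{equation}
where $\Pi$ runs over the partitions of $S$. A tuple of rank $\zeta$ in $W$ can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
\emph{The formula.} Let $m=|S|$. Let $F_i$ be the space of functionals $v\mapsto h\T v_i$ on $W$, where $h\in\R^n$. We have $\dim W=\sum_{i\in S}\dim L_i-\dim L_S$. The annihilator of $F_I$ consists of the tuples vanishing on $I$, so its dimension is $\sum_{i\notin I}\dim L_i-\dim L_{S\setminus I}$. Subtracting, we get
\begin{equation}\label{eq:FI}
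\dim F_I=\sum_{i\in I}\dim L_i-\delta(I).
\end{equation}

Let $N=\{i:F_i=\{0\}\}$. Denote by $\mu$ the minimum of $\sum_{I\in\Pi}(\dim F_I-1)$ over the partitions of $S$. Splitting an element of $N$ off a larger block lowers this sum by one. Hence the minimum over the partitions of $S\setminus N$ equals $\mu+|N|$.

Choose $w\in W$ generically. Then $w$ has rank $\zeta$, and $w_i\ne0$ for $i\notin N$. Let $H$ be the space of functionals on $W$ that vanish at $w$. Lemma~\ref{lem:lovasz}, applied in the dual space of $W$, gives
\[
\dim\sum_{i\in S}(F_i\cap H)=\mu+|N| .
\]
(If $N=S$, both sides are zero.) A tuple $v\in W$ is annihilated by $F_i\cap H$ if and only if $v_i$ is a multiple of $w_i$. The annihilator of the whole sum is therefore
\[
\Big\{(t_iw_i)_{i\in S}:\ t\in\R^S,\ \sum t_iw_i=0\Big\}.
\]
The admissible $t$ form a space of dimension $m-\zeta$, and those giving the zero tuple form a subspace of dimension $|N|$. Thus $m-\zeta-|N|=\dim W-\mu-|N|$, that is,
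\[
\zeta=m-\dim W+\mu .
\]
Substituting \eqref{eq:FI} and the value of $\dim W$ yields \eqref{eq:zeta}. By Lemma~\ref{lem:lovasz}, the number $\zeta$ is computable in polynomial time.

\emph{The construction.} Suppose that $\dim F_i\ge2$ for some $i$. Then two coordinates of $w_i$, say the $j$th and the $j'$th, are linearly independent functionals on $W$. For $t=0,\dots,n$, consider the instance in which $L_i$ is replaced by
\[
\{z\in L_i:\ z_j=tz_{j'}\}.
\]
This replaces $W$ by one of $n+1$ distinct hyperplanes of $W$. A $\zeta\times\zeta$ minor that is not identically zero on $W$ has degree at most $n$, so it cannot vanish on all of them. Hence one of the new instances has the same value $\zeta$. We find it by computing the values, and continue with it.

Each step lowers $\dim W$, so there are at most $mn$ steps. The subspaces are always the original ones cut by equations with integer coefficients bounded by $n$, so the encoding size stays polynomial.

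In the end, each $w_i$ ranges over a line or is identically zero. Any tuple that is nonzero on all these lines has rank $\zeta$. If $v^1,\dots,v^g$ is a basis of the final $W$, then $\sum_jt^{j-1}v^j$ is such a tuple for some $t\in\{1,\dots,mg+1\}$.
\end{proof}

Now let $Q_i$, $i\in T$, be finitely many nonempty polytopes. We associate with them a convex cone $K$, its lineality space $U$, and a family of subspaces:
\begin{equation}\label{eq:KUS}
\begin{gathered}
K=\Big\{\sum_{i\in T}y_iq_i:\ y_i\ge0,\ q_i\in Q_i\Big\},\qquad U=K\cap(-K),\\
S=\{i\in T:\ Q_i\cap U\ne\emptyset\},\qquad L_i=\spn(Q_i\cap U)\quad(i\in S).
\end{gathered}
\end{equation}
Let $\zeta$ be the number \eqref{eq:zeta} for these subspaces. The next lemma shows that, inside $U$, the sign conditions cost no rank.

\begin{lemma}[Positive multipliers]\label{lem:positive}\hfill
\begin{enumerate}[label=\alph*)]
\item Suppose that $\sum_{i\in T}y_iq_i\in U$, where $y_i\ge0$ and $q_i\in Q_i$. Then $q_j\in U$ whenever $y_j>0$. If the sum is zero, these vectors $q_j$ have rank at most $\zeta$. Moreover, $L_S=U$.
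\item There are $y_i>0$ and $q_i\in Q_i\cap U$, $i\in S$, such that $\sum_{i\in S}y_iq_i=0$ and the $q_i$ have rank $\zeta$. They can be found in polynomial time, together with $U$ and $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Denote the sum by $u$. Then $-y_jq_j=-u+\sum_{i\ne j}y_iq_i\in K$, so $q_j\in U$. Every $u\in U$ has such a representation, which gives $L_S=U$. If $u=0$, then $(y_iq_i)_{i\in S}\in W$, which gives the bound on the rank.

b) The set $C_i=\{tq:\ t>0,\ q\in Q_i\cap U\}$ is convex and has the origin in its closure. Its affine hull is thus $L_i$, and the convex set $C_i\cup\{0\}$ has the same relative interior as $C_i$. By a),
\[
U=\sum_{i\in S}\big(C_i\cup\{0\}\big).
\]
The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary 6.6.2]{Rock}. Since $U$ is a subspace, we obtain $0=\sum w_i^\circ$ with each $w_i^\circ$ in the relative interior of $C_i$.

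Let $w^*\in W$ be the tuple of rank $\zeta$ from Lemma~\ref{lem:zerosum}. Then $w_i^\circ+\eps w_i^*\in C_i$ for small $\eps>0$. Multiplying by a large number, we see that the system
\begin{equation}\label{eq:lift}
\sum_{i\in S}w_i=0,\quad w_i\in y_i(Q_i\cap U),\quad w_i+\lambda w_i^*\in y_i'(Q_i\cap U),\quad y_i,y_i',\lambda\ge1
\end{equation}
is feasible. It is linear in $(w,y,y',\lambda)$. Take any solution. For $t\in[0,1]$, the vectors
\[
w_i+t\lambda w_i^*\in\big((1-t)y_i+ty_i'\big)(Q_i\cap U)
\]
sum to zero. A $\zeta\times\zeta$ minor that is nonzero at $w^*$ becomes a polynomial in $t$ of degree exactly $\zeta\le n$. So the rank is $\zeta$ for one of the values $t=0,\frac1n,\dots,1$.

It remains to compute \eqref{eq:KUS}. The subspace $U$ is the image of the polyhedral cone
\[
\Big\{(w,y,w',y'):\ y,y'\ge0,\ w_i\in y_iQ_i,\ w_i'\in y_i'Q_i,\ \sum_{i\in T}(w_i+w_i')=0\Big\}
\]
under the map $\sum w_i$. Being a subspace, it is also the image of the linear hull of this cone. That hull, the set $S$ and the spaces $L_i$ are all obtained by linear programming.
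\end{proof}

\begin{theorem}\label{thm:main}
Let $k=0$ and let $x$ be weakly feasible. Define $U$, $S$ and $L_i$ by \eqref{eq:KUS} for the polytopes $P_i$, $i\in E$. Then $x$ is weakly optimal if and only if $0\in S$, and in that case
\begin{equation}\label{eq:main}
d(x)=n-\dim U+\max_\Pi\sum_{I\in\Pi}\big(\dim U-\dim L_{S\setminus I}-|I|+1\big),
\end{equation}
where $\Pi$ runs over the partitions of $S$. The problems (P1) and (P2) are solvable in deterministic polynomial time.
\end{theorem}

\begin{proof}
Suppose that a certificate exists. By Lemma~\ref{lem:positive}a), we have $0\in S$ and its rank is at most $\zeta$. Conversely, let $0\in S$. Lemma~\ref{lem:positive}b) produces a certificate $(p,y)$ of rank $\zeta$ in polynomial time, where outside $S$ we put $y_i=0$ and choose $p_i$ arbitrarily. By Lemma~\ref{lem:cert}, $d(x)=n-\zeta$ and the scenario $s(p)$ attains this value. Formula \eqref{eq:main} follows from \eqref{eq:zeta} and $L_S=U$.
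\end{proof}

The terms in \eqref{eq:main} have a simple meaning. The number $\dim U-\dim L_{S\setminus I}$ counts the independent directions in $U$ that only the members of $I$ can restrict. However, $|I|$ homogeneous inequalities can lower the dimension by at most $|I|-1$. For uniqueness, this leads to a Hall-type criterion.

\begin{corollary}\label{cor:hall}
Let $k=0$. A weakly feasible $x$ is the unique optimum of some scenario if and only if
\begin{enumerate}[label=(\roman*)]
\item for every $h\ne0$ there are $i\in E$ and $p\in P_i$ with $p\T h<0$, and
\item for every subspace $D\ne\{0\}$, at least $\dim D+1$ of the sets $P_i$, $i\in E$, are not orthogonal to $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
The partition into singletons shows that the maximum in \eqref{eq:main} is nonnegative. So uniqueness requires $U=\R^n$. This is equivalent to (i), because a convex cone other than $\R^n$ lies in a half-space.

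Assume (i). Then $S=E$ and $L_i=\spn P_i$. Put $D_I=(L_{E\setminus I})^\perp$. Any block can be completed to a partition by singletons, whose terms are nonnegative. Hence $d(x)=0$ if and only if
\begin{equation}\label{eq:hall}
\dim D_I\le|I|-1\qquad\text{for all nonempty }I\subseteq E.
\end{equation}
If $I$ violates \eqref{eq:hall}, then $D_I$ violates (ii). Conversely, let $D$ violate (ii), and let $I$ index the sets that are not orthogonal to $D$. Then $I\ne\emptyset$ by (i), and $D\subseteq D_I$, so $I$ violates \eqref{eq:hall}.
\end{proof}

\begin{remark}
Apart from the running time, the proof of Lemma~\ref{lem:positive} uses only convexity. Finitely many vectors positively span $\R^n$ exactly when they span it and have a linear dependence with all coefficients positive \cite{Davis}. Thus any finite family of nonempty convex sets has positively spanning representatives if and only if it satisfies (i) and (ii).
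\end{remark}

The next example shows that the connection with rigidity theory belongs to the problem itself.

\begin{example}[Rigidity in the plane]
Orient the edges of a simple graph $G$ arbitrarily, and give each edge $uv$ a pair of variables $f_{uv}\in\R^2$. Require $f$ to be a circulation, writing each conservation equation as two crisp inequalities. For each edge add the constraint
\[
\big([-1,1],\,[-1,1]\big)f_{uv}\ge0 .
\]
The objective is zero, and we test the origin.

In a certificate, the multipliers of the conservation constraints at a vertex $v$ combine into a point $\pi_v\in\R^2$. The equation $\sum y_ip_i=0$ then reads $y_{uv}p_{uv}=\pi_v-\pi_u$. Every placement $\pi$ of the vertices arises in this way with all multipliers positive. By Lemma~\ref{lem:cert}, $d(0)$ is the minimum over $\pi$ of the dimension of the space of circulations with $f_{uv}\perp\pi_v-\pi_u$.

The minimum is attained for generic $\pi$. There $f_{uv}$ is a multiple of $\pi_v-\pi_u$ turned by a right angle, and conservation says that the factors form an equilibrium stress. Consequently,
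\[
d(0)=(\text{number of edges of }G)-(\text{rank of the generic planar rigidity matrix of }G).
\]
Now take a connected subgraph with $\nu$ vertices and $m\ge\nu$ edges, and let $D$ be the space of its circulations. Condition (ii) requires $m\ge2(m-\nu+1)+1$. This is Laman's inequality $m\le2\nu-3$ \cite{Laman}.
\end{example}

\subsection{The general case: inequalities and equations}

For weak optimality, it suffices to split the space of multipliers of the equations into $2^k$ closed orthants \cite{RHG}. For the dimension, a zero multiplier needs separate treatment, because the equation still restricts the optimal set.

\begin{example}
Minimize $x_1$ subject to $x_1\ge0$ and $x_1+[0,1]x_2=0$. The origin is the unique optimum whenever the interval entry is positive. A certificate with a nonzero multiplier of the equation forces this entry to be zero, and so has rank one. Rank two is reached only when the multiplier vanishes.
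\end{example}

\begin{definition}
For $\sigma\in\{-1,0,1\}^{E_=}$, put $\sigma_i=1$ for $i\in E_\ge$, and let $Z_\sigma=\{i:\sigma_i=0\}$. Let $U_\sigma$, $S_\sigma$ and $\zeta_\sigma$ be given by \eqref{eq:KUS} and \eqref{eq:zeta} for the polytopes $\sigma_iP_i$, $i\in E\setminus Z_\sigma$. Let $\rho_\sigma$ be the largest rank modulo $U_\sigma$ of vectors $p_i\in P_i$, $i\in Z_\sigma$.
\end{definition}

The binding vectors outside $Z_\sigma$ need not span $U_\sigma$, so counting modulo $U_\sigma$ may underestimate the rank for a particular $\sigma$. We show that nothing is lost for the best one.

\begin{theorem}\label{thm:general}
A weakly feasible $x$ is weakly optimal if and only if $0\in S_\sigma$ for some $\sigma$. In that case
\[
d(x)=n-\max\{\zeta_\sigma+\rho_\sigma:\ \sigma\in\{-1,0,1\}^{E_=},\ 0\in S_\sigma\}.
\]
The problem (P2) is solvable in time $3^k$ times a polynomial in the input size.
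\end{theorem}

\begin{proof}
Let $0\in S_\sigma$. On $S_\sigma$, take the vectors and multipliers from Lemma~\ref{lem:positive}b), both multiplied by $\sigma_i$. On $Z_\sigma$, take the vectors from Lemma~\ref{lem:free}. Choose the other vectors arbitrarily, and put $y_i=0$ outside $S_\sigma$. In polynomial time we have obtained a certificate of rank at least $\zeta_\sigma+\rho_\sigma$.

Conversely, let $x$ be weakly optimal. Among the certificates of the largest rank $r$, choose $(p,y)$ with the largest support of $y$. Let $\sigma$ be the sign vector of $y$ on $E_=$, and write $Z=Z_\sigma$. By Lemma~\ref{lem:positive}a), we have $0\in S_\sigma$, and the vectors $p_i$ with $y_i\ne0$ have rank at most $\zeta_\sigma$. We claim that the vectors $p_i$, $i\in Z$, are linearly independent modulo $U_\sigma$. This gives
\[
r\le\zeta_\sigma+|Z|=\zeta_\sigma+\rho_\sigma,
\]
and the theorem then follows from Lemma~\ref{lem:cert}.

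Suppose that the claim fails. By the definition of $U_\sigma$, there is a relation
\[
\sum_{i\in Z}t_ip_i+\sum_{i\in E\setminus Z}t_iq_i=0,
\]
in which $t$ is not identically zero on $Z$, while $q_i\in P_i$ and $\sigma_it_i\ge0$ for $i\notin Z$. For $\eps>0$, put $y'=y+\eps t$ and
\[
p_i'=\frac{y_ip_i+\eps t_iq_i}{y_i+\eps t_i}\quad\text{if }i\notin Z\text{ and }y_i'\ne0,\qquad p_i'=p_i\quad\text{otherwise}.
\]
Outside $Z$, the numbers $y_i$ and $t_i$ do not have opposite signs, so $p_i'\in P_i$ by convexity. Hence $(p',y')$ is a certificate with a strictly larger support. Every binding index of $(p,y)$ remains binding, and for these indices $p_i'\to p_i$ as $\eps\to0$. For small $\eps$ the rank is thus still at least $r$, which contradicts the choice of $(p,y)$.
\end{proof}

For uniqueness, the zero entries of $\sigma$ can be determined in advance. The exponential factor is then the same as in the test of \cite{RHG}.

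\begin{corollary}
The problem (P1) is NP-complete, and it is solvable in time $2^k$ times a polynomial in the input size.
\end{corollary}

\begin{proof}
The vector $\sigma$ is a witness for membership in NP, and hardness is Theorem~\ref{thm:hard}.

Let $Z^*$ be the set of those $i\in E_=$ for which the vectors $p_j$, $j\ne i$, fail to span $\R^n$ in every selection. It is computable by Lemma~\ref{lem:free}. Assume that $d(x)=0$, and take $(p,y)$ and $\sigma$ as in the second part of the proof of Theorem~\ref{thm:general}, so that $r=n$. It suffices to show that $Z_\sigma=Z^*$, since at most $2^k$ sign vectors have this zero set.

If $y_i\ne0$, then $p_i$ is a linear combination of the other vectors, so $i\notin Z^*$. This proves $Z^*\subseteq Z_\sigma$.

Next, we have $y_j>0$ for all $j\in E_\ge$. Otherwise, expressing $p_j$ by the binding vectors gives a linear dependence $t$ with $t_j=1$ whose other nonzero entries are binding. Then $(p,y+\eps t)$ is a certificate of rank $n$ with a larger support for small $\eps>0$.

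Finally, suppose that $i\in Z_\sigma\setminus Z^*$. Take a selection $\hat p$ in which the vectors $\hat p_j$, $j\ne i$, span $\R^n$. The selection $p'=(1-\eps)p+\eps\hat p$ has the same property for all small $\eps>0$. Since $p$ contains a basis of $\R^n$, we can adjust $y$ on the indices of this basis to obtain a dependence $y'$ of $p'$ with $y'\to y$ as $\eps\to0$. For small $\eps$, the nonzero entries of $y$ keep their signs. If $y_i'=0$, add to $y'$ a small multiple of a dependence that expresses $p_i'$ by the other vectors. The result is a certificate of rank $n$ with a larger support, a contradiction.
\end{proof}

\begin{remark}
Uniqueness can even be easier than optimality. If $\ell=0$, a nonempty optimal set is the whole feasible set. So (P1) asks only whether the normals of the equations can have rank $n$, which Lemma~\ref{lem:free} decides in polynomial time. On the other hand, weak optimality of the origin for $\bm a=0$ means that some scenario of $\bm A\T y=\bm c$ is solvable, and this is NP-hard to test \cite[Chapter 2]{Fie}.
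\end{remark}

\section{Conclusions}

For interval linear programs with inequality constraints, the least dimension of an optimal set through a given point is given by the partition formula \eqref{eq:main}, and a scenario attaining it can be constructed in polynomial time. In particular, one can decide efficiently whether the point can be made the unique optimum, although the same question for an optimal vertex or a nondegenerate unique optimum is NP-complete. With $k$ equations, the running time grows by a factor of $2^k$ for uniqueness and $3^k$ for the dimension. We do not know whether the latter factor can also be lowered to $2^k$.

\end{document}
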